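\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\qv}{\mathbf{q}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\xvh}{\hat{\xv}}
\newcommand{\xvt}{\tilde{\xv}}

\title{A short proof of the recovery guarantee for\\ compressed sensing under speckle noise}
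\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maximum likelihood recovery of a compressible signal in $\mathbb{R}^n$ from $m$ Gaussian measurements under speckle noise is revisited. Zhou, Jalali and Maleki bounded its error in terms of the rate and the distortion of a compression code. This paper proves a bound with a faster rate from one scalar Gaussian integral, Taylor's formula, and the inequalities of Jensen and Markov. No bound on singular values and no concentration theorem is used. The 2021 statement cannot be proved verbatim, because it is false in part: it needs the peak amplitude to be normalized, and its constants are too small when $m/n$ is very small. With peak amplitude one, our bound implies that statement, with its constants and its probability, whenever $n/m\le\beta_*\approx 344.5$, and we give a counterexample at every larger ratio. With corrected constants, the statement is proved for all $m\le n$.
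\end{abstract}

\section{Introduction}

\subsection{Problem statement}
In coherent imaging, each pixel is multiplied by an independent noise before it is measured. For a signal $\xv_o\in\mathbb{R}^n$ with $X_o=\diag(\xv_o)$, the measurements are
\[
\yv=AX_o\wv ,
\]
where the known matrix $A\in\mathbb{R}^{m\times n}$ has i.i.d.\ $\Nc(0,1)$ entries, $m\le n$, and the speckle $\wv\sim\Nc(0,\sigma_w^2I_n)$ is independent of $A$. Zhou, Jalali and Maleki \cite{ZJM} estimate $\xv_o$ by maximizing the likelihood over the codewords of a compression code of rate $r$ and distortion $\delta$. Their main theorem bounds the squared error per pixel by a multiple of $\sqrt{nr/m}$ plus a multiple of $\delta$. We ask two questions about it.
\begin{enumerate}
\item How little is needed to prove it?
\item For which sampling ratios is it true?
\end{enumerate}
For the first question, we bound the exponential moments of the log-likelihood ratio, averaging over the speckle and the matrix together. One union bound then finishes the proof. The resulting constants are accurate enough to answer the second question as well.

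\subsection{Related work}
The proof in \cite{ZJM} intersects five events. It uses the Hanson--Wright inequality, bounds on the extreme singular values of $A$, $\chi^2$ tail bounds and Kronecker product identities. One step applies $\|BC\|_{\HS}\ge\sigma_{\min}(C)\|B\|_{\HS}$ to a matrix $C$ with more rows than columns, and this inequality fails for such matrices. The authors later published a correction \cite{ZJMcorr}. We know it only through \cite{multilook}, according to which it treats $m$ and $n$ of the same order and keeps the square-root rate. Corollary \ref{cor:main} covers that regime. All our comparisons of constants, and our counterexamples, refer to the 2021 arXiv version of \cite{ZJM}.

Later work treats several looks and signal classes of effective dimension $k$. For one look, Chen \emph{et al.}\ \cite{bagged} obtain the order $n\sqrt{k\log n}/m^{3/2}$ by combining decoupling with the Hanson--Wright inequality and singular value bounds. The leading term is improved to $nk\log n/m^2$ in \cite{multilook}, and Xing, Jana and Maleki \cite{minimax} show that this order is minimax optimal. Phase distortions are added in \cite{turbulence}, and a preconditioned gradient method attains the optimal order in \cite{precond}. Thus the faster rate and the need for $m\gg\sqrt n$ are already known, in models more general than ours. The main bounds of these papers assume that the true signal belongs to the set being searched, so they have no distortion term. What we add is the short proof, a distortion term with a sharp coefficient, and the range of validity of the original statement.

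Our tools are classical. An exponential moment of the likelihood ratio followed by a union bound is the standard way to analyze estimators over a countable list \cite{BC,Zhang}. Gaussian quadratic forms are handled as in \cite{LM}, and exponential moments of random projections appear in \cite{DG}. The comparison of a spherical vector with a Gaussian one by Jensen's inequality is folklore. Replacing an average of dependent terms by a single term is a device of Hoeffding \cite{Hoeffding}. Separating one row of $A$ from the others plays the role that decoupling plays in \cite{bagged}.

\subsection{Notations and definitions}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm, and $\log$ for the natural logarithm. For a vector $\xv$, we let $X=\diag(\xv)$, and $\xv^2$ is the entrywise square. The all-ones vector is $\one$. For even $n$, $\sg$ is a fixed vector in $\{\pm1\}^n$ whose entries sum to zero.

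Gram--Schmidt orthonormalization of the rows of $A$ gives, almost surely, $A=TQ$, where $T$ is invertible and $Q\in\mathbb{R}^{m\times n}$ has orthonormal rows $\qv_1^T,\ldots,\qv_m^T$. The procedure commutes with orthogonal maps of $\mathbb{R}^n$. Hence $(\qv_1,\ldots,\qv_m)$ is a uniformly distributed orthonormal frame, and in particular it is exchangeable. For a diagonal $n\times n$ matrix $D$, define
\[
\Delta(D)\triangleq\|QDQ^T\|_{\HS}^2 .
\]

\subsection{Paper organization}
Section \ref{sec:example} shows on an example where the ratio $n/m$ comes from. Section \ref{sec:lik} fixes the assumptions and simplifies the likelihood. Section \ref{sec:main} states the results, Section \ref{sec:proofs} proves the upper bounds, and Section \ref{sec:conc} concludes. The counterexamples are verified in the appendix.

\section{An illustrative example}\label{sec:example}
Lemma \ref{lem:speckle} will show that $\Delta(X_o^2-X^2)$ measures how well the data separate $\xv$ from $\xv_o$. Let $m<n$, and compare two perturbations of $\xv_o^2$ that have the same length, $\one$ and $\sg$. For the first,
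\begin{equation}\label{eq:flat}
\Delta(I_n)=m .
\end{equation}
For the second, let $P=Q^TQ$, so that $\Delta(\diag(\sg))=\sum_{i,j}\sigma_i\sigma_jP_{ij}^2$. The off-diagonal entries of $P$ have a common second moment, $\sum_{i\ne j}\sigma_i\sigma_j=-n$, and $P_{ii}\sim\mathrm{Beta}(\frac m2,\frac{n-m}2)$. Therefore
\begin{equation}\label{eq:balanced}
\E\Delta(\diag(\sg))\le n\E P_{11}^2=\frac{m(m+2)}{n+2}.
\end{equation}
So a change of overall brightness is about $n/m$ times more visible than a balanced change of the same size. The likelihood can thus prefer a distant codeword with the right brightness to a nearby one with the wrong brightness. We use \eqref{eq:flat} and \eqref{eq:balanced} only for the counterexamples.

\section{Structured signals and the log-likelihood function}\label{sec:lik}
Fix $0<x_{\min}\le x_{\max}$ and let $\alpha\triangleq x_{\max}/x_{\min}$. A compression code of rate $r$ and distortion $\delta$ for a class $\Qc$ enters only through its codebook $\Cc$. We have $|\Cc|\le2^{nr}$, and each $\xv_o\in\Qc$ has a codeword $\xvt$ with $\frac1n\|\xvt-\xv_o\|^2\le\delta$. Both $\xv_o$ and $\Cc$ are deterministic, and $\Qc,\Cc\subset[x_{\min},x_{\max}]^n$. This is the setting of \cite{ZJM}, where the Gaussian law of $A$ and the bounds on the codewords are left implicit in the theorem and used in its proof.

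The estimate $\xvh$ is a minimizer over $\xv\in\Cc$ of
\[
f(\xv)=\log\det(AX^2A^T)+\frac1{\sigma_w^2}\yv^T(AX^2A^T)^{-1}\yv .
\]
Let $K_{\xv}=QX^2Q^T$, $K_o=K_{\xv_o}$ and $\vv=QX_o\wv/\sigma_w$. Since $AX^2A^T=TK_{\xv}T^T$ and $\yv=\sigma_wT\vv$, the matrix $T$ cancels from differences of $f$:
\begin{equation}\label{eq:L}
L(\xv)\triangleq f(\xv)-f(\xv_o)=\log\det K_{\xv}-\log\det K_o+\vv^T(K_{\xv}^{-1}-K_o^{-1})\vv .
\end{equation}
Given $A$, we have $\vv\sim\Nc(0,K_o)$. The eigenvalues of $K_{\xv}$ always lie in $[x_{\min}^2,x_{\max}^2]$. This is why the singular values of $A$ play no role.

\section{Recovery in the presence of speckle noise}\label{sec:main}

\subsection{The statement of Zhou, Jalali and Maleki}
For $m<n/4$, let
\[
\gamma=\Big(\frac{1+2\sqrt{m/n}}{1-2\sqrt{m/n}}\Big)^2,\quad
\rho_1=4\sqrt2\,\alpha^8\gamma^5(1+2\alpha^2\gamma)^2\big(1+2\sqrt{m/n}\big)^2,\quad
\rho_2=(1+2\alpha^2\gamma)^2\gamma^7\alpha^{14}.
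\]
Theorem V.1 of \cite{ZJM} asserts that, for every $\epsilon>0$,
\begin{equation}\label{eq:ZJM}
\frac1n\|\xvh-\xv_o\|^2\le\rho_1\sqrt{\frac{(1+\epsilon)nr}{m}}+\rho_2x_{\max}^2\delta
\end{equation}
holds with probability greater than
\begin{equation}\label{eq:ZJMprob}
1-n\ex^{-0.09m}-n\ex^{-0.84m}-2^{1-nr\epsilon}-2\ex^{-m/2}.
\end{equation}
The three terms of \eqref{eq:ZJM} scale differently when the signals are multiplied by a constant, so a unit of amplitude must be fixed. We take $x_{\max}=1$. This is equivalent to moving the factor $x_{\max}^2$ from the second term on the right to the first, which is also the scaling of the last display of the proof in \cite{ZJM}.

As $n/m$ increases from $4$ to $\infty$, the quantity $(1+2\gamma)^2\gamma^7$ decreases from $\infty$ to $9$. Let $\beta_*$ be the unique value of $n/m$ at which
\[
n/m=(1+2\gamma)^2\gamma^7 .
\]
The right side is about $345.6$ at $n/m=344$ and about $343.7$ at $n/m=345$, so $344<\beta_*<345$.

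\subsection{Main theoretical result}

\begin{theorem}\label{thm:main}
Let $2\le m\le n$, $\epsilon>0$ and $\eta\in(0,1)$. With probability at least $1-2^{1-nr\epsilon}$,
\begin{equation}\label{eq:main}
\frac1n\|\xvh-\xv_o\|^2\le\Big(\frac{1+\eta}{1-\eta}\Big)^2\,\frac{\alpha^6n}{m-1}\,\Big(\delta+\frac{3x_{\max}^2}{\eta}\cdot\frac{(1+\epsilon)nr}{m}\Big).
\end{equation}
\end{theorem}

\begin{remark}
For codes with $\delta=1/n$ and $nr\le2k\log n$, as in \cite[Corollary 1]{ZJM}, the bound is $O(nk\log n/m^2)$ when the other parameters are fixed. This is the minimax order found in \cite{minimax}.
\end{remark}

Weakening \eqref{eq:main} gives a bound of the form \eqref{eq:ZJM}.

\begin{corollary}\label{cor:main}
Let $1\le m\le n$, $\epsilon>0$ and $\kappa\triangleq\alpha^6n/m$. With probability at least $1-2^{1-nr\epsilon}$,
\begin{equation}\label{eq:cor}
\frac1n\|\xvh-\xv_o\|^2\le8\sqrt\kappa\,x_{\max}^2\sqrt{\frac{(1+\epsilon)nr}{m}}+\kappa\delta .
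\end{equation}
If $4<n/m\le\beta_*$, then $8\sqrt\kappa\le\rho_1$ and $\kappa\le\rho_2$. Hence, for these ratios and $x_{\max}=1$, the statement \eqref{eq:ZJM}--\eqref{eq:ZJMprob} is true.
\end{corollary}

Neither the restriction on $n/m$ nor the normalization can be dropped from the last sentence.

\begin{proposition}\label{prop:counter}
The statement \eqref{eq:ZJM}--\eqref{eq:ZJMprob} has counterexamples with two codewords and $nr=1$ in each of the following settings:
\begin{enumerate}
\item[(a)] $x_{\max}=1$, and $n/m$ is any given rational number larger than $\beta_*$;
\item[(b)] $x_{\max}=1$, $\delta=0$ and $n=2m^2$;
\item[(c)] $x_{\max}$ is large, $\delta=0$, and $n/m$ is any given rational number larger than $4$.
\end{enumerate}
\end{proposition}

\begin{remark}
The same examples limit any improvement of \eqref{eq:cor} by coefficients that depend only on $\alpha>1$ and $n/m$. When $n/m>\alpha^6$, example (a) shows that the coefficient of $\delta$ must be at least $\alpha^{-6}n/m$, so $\kappa$ is sharp as $\alpha\to1$. Example (b) shows that the growth $\sqrt{n/m}$ of the other coefficient is necessary.
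\end{remark}

\section{Proofs}\label{sec:proofs}
Dividing all signals by $x_{\max}$ shifts $f$ by a constant, and divides $\delta$ and the squared error by $x_{\max}^2$. So we assume $x_{\max}=1$. For $\xv\in[\alpha^{-1},1]^n$, write $d(\xv)=\frac1n\|\xv-\xv_o\|^2$ and $D_{\xv}=X_o^2-X^2$. Factoring the differences of squares gives
\begin{equation}\label{eq:D}
\|D_{\xv}\|\le1,\qquad 4\alpha^{-2}n\,d(\xv)\le\|D_{\xv}\|_{\HS}^2\le4n\,d(\xv).
\end{equation}

\subsection{Preliminaries}
The first lemma is the Gaussian integral. The second uses it to average over the matrix, and the third to average over the speckle.

\begin{lemma}\label{lem:gauss}
Let $z\le1/4$, let $g\sim\Nc(0,1)$, let $\uv$ be uniform on the unit sphere of $\mathbb{R}^n$, and let $M$ be diagonal with $\|M\|\le1$. Then
\[
\E\ex^{zg^2}\le\ex^{z+2z^2}
\qquad\text{and}\qquad
\E\ex^{zn\|M\uv\|^2}\le\ex^{(z+2z^2)\|M\|_{\HS}^2}.
\]
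\end{lemma}

\begin{proof}
The first bound follows from $\E\ex^{zg^2}=(1-2z)^{-1/2}$ and $\log(1+t)\ge t-t^2$ for $t\ge-1/2$. For the second, write $\gv\sim\Nc(0,I_n)$ as $\|\gv\|\uv$, with $\|\gv\|$ independent of $\uv$. Then $n\|M\uv\|^2=\E[\|M\gv\|^2\mid\uv]$. By Jensen's inequality, the left side is at most $\prod_i\E\exp(zM_{ii}^2g_i^2)$. Apply the first bound to each factor and use $M_{ii}^4\le M_{ii}^2$.
\end{proof}

\begin{lemma}\label{lem:matrix}
Let $D$ be a fixed diagonal matrix with $\|D\|\le1$, let $\eta\in(0,1)$, and let $0\le\mu\le\eta/4$. Then
\[
\E\ex^{\mu\Delta(D)}\le\exp\Big((1+\eta)\mu\,\frac mn\|D\|_{\HS}^2\Big),\qquad
\E\ex^{-\mu\Delta(D)}\le\exp\Big(-(1-\eta)\mu\,\frac{m(m-1)}{n^2}\|D\|_{\HS}^2\Big).
\]
\end{lemma}

\begin{proof}
Let $z=\mu m/n\le\eta/4$. The variable $\mu\Delta(D)$ is the average of the $m$ identically distributed variables $zn\|QD\qv_j\|^2$. By convexity,
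\[
\E\ex^{\pm\mu\Delta(D)}\le\E\ex^{\pm zn\|QD\qv_1\|^2}.
\]
Let $\Pi$ be the orthogonal projection onto the span of rows $2,\ldots,m$ of $A$. This span lies in the row space of $Q$, so
\[
\|\Pi D\qv_1\|\le\|QD\qv_1\|\le\|D\qv_1\| .
\]
The right inequality and Lemma \ref{lem:gauss} with $M=D$ prove the first claim.

The vector $\qv_1$ depends only on the first row of $A$. Given $\qv_1$, the range of $\Pi$ is therefore a uniformly random subspace of dimension $m-1$. So $\|\Pi D\qv_1\|$ is conditionally distributed as $\|M\uv\|$, where the diagonal matrix $M$ has $m-1$ entries equal to $\|D\qv_1\|\le1$ and all others zero. Apply Lemma \ref{lem:gauss} first to $\uv$ and then to $\qv_1$. With $z'=z(1-2z)(m-1)/n\in[0,z]$, this gives
\[
\E\ex^{-zn\|\Pi D\qv_1\|^2}\le\E\ex^{-z'n\|D\qv_1\|^2}\le\ex^{-z'(1-2z')\|D\|_{\HS}^2}.
\]
The second claim follows, since $(1-2z)(1-2z')\ge1-4z\ge1-\eta$.
\end{proof}

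\begin{lemma}\label{lem:speckle}
Let $\xv\in[\alpha^{-1},1]^n$, $\Delta=\Delta(D_{\xv})$ and $\bar L(\xv)=\E[L(\xv)\mid A]$. Then, for $|s|\le1/(4\alpha^2)$,
\[
\frac12\Delta\le\bar L(\xv)\le\frac{\alpha^4}2\Delta
\qquad\text{and}\qquad
\E\big[\ex^{s(L(\xv)-\bar L(\xv))}\mid A\big]\le\ex^{2s^2\alpha^4\Delta}.
\]
\end{lemma}

\begin{proof}
Condition on $A$. Let $H=K_o-K_{\xv}=QD_{\xv}Q^T$, and for $t\in[0,1]$ let
\[
U_t=(K_{\xv}+tH)^{-1/2}H(K_{\xv}+tH)^{-1/2}.
\]
The matrix $K_{\xv}+tH$ is a convex combination of $K_{\xv}$ and $K_o$, so its eigenvalues lie in $[\alpha^{-2},1]$. Hence
\begin{equation}\label{eq:U}
\|U_t\|\le\alpha^2,\qquad\Delta\le\|U_t\|_{\HS}^2\le\alpha^4\Delta .
\end{equation}
The function $\psi(t)=\log\det(K_{\xv}+tH)$ has $\psi'(0)=\Tr(K_{\xv}^{-1}H)$ and $\psi''(t)=-\|U_t\|_{\HS}^2$. By \eqref{eq:L} and Taylor's formula,
\[
\bar L(\xv)=\psi(0)-\psi(1)+\psi'(0)=\tfrac12\|U_t\|_{\HS}^2
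\]
for some $t\in(0,1)$. With \eqref{eq:U}, this proves the first claim.

Next, write $\vv=K_o^{1/2}\gv$ with $\gv\sim\Nc(0,I_m)$. As a form in $\gv$, the quadratic term of \eqref{eq:L} has the symmetric matrix $K_o^{1/2}K_{\xv}^{-1}K_o^{1/2}-I_m$. This matrix is similar to $K_{\xv}^{-1}H$, and hence to $U_0$. So $L(\xv)-\bar L(\xv)$ is distributed as $\sum_i\lambda_i(g_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $U_0$. By \eqref{eq:U}, $|s\lambda_i|\le1/4$ and $\sum_i\lambda_i^2\le\alpha^4\Delta$. Lemma \ref{lem:gauss} with $z=s\lambda_i$ gives the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Take $s=\eta/(4\alpha^4)$, so that $2s^2\alpha^4=\eta s/2$. By Lemma \ref{lem:speckle},
\[
\E[\ex^{-sL(\xv)}\mid A]\le\ex^{-\frac12(1-\eta)s\Delta(D_{\xv})},\qquad
\E[\ex^{sL(\xv)}\mid A]\le\ex^{\frac12(1+\eta)\alpha^4s\Delta(D_{\xv})}.
\]
Both coefficients of $\Delta(D_{\xv})$ are at most $\eta/4$ in absolute value. Averaging over $A$ by Lemma \ref{lem:matrix} and using \eqref{eq:D}, we get
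\[
\E\ex^{-sL(\xv)}\le\ex^{-sa\,d(\xv)},\qquad\E\ex^{sL(\xv)}\le\ex^{sb\,d(\xv)},
\]
where
\[
a=2(1-\eta)^2\frac{m(m-1)}{\alpha^2n},\qquad b=2(1+\eta)^2\alpha^4m .
\]
Fix a codeword $\xvt$ with $d(\xvt)\le\delta$, and let $t=(1+\epsilon)nr\log2$. By Markov's inequality, each of the $|\Cc|+1$ inequalities
\[
L(\xv)\ge a\,d(\xv)-t/s\quad(\xv\in\Cc),\qquad L(\xvt)\le b\delta+t/s
\]
fails with probability at most $\ex^{-t}$. So they all hold outside an event of probability at most $(2^{nr}+1)\ex^{-t}\le2^{1-nr\epsilon}$. When they do, $L(\xvh)\le L(\xvt)$ gives
\[
a\,d(\xvh)\le b\delta+\frac{8\alpha^4t}{\eta}\le b\Big(\delta+\frac{4t}{\eta m}\Big).
\]
Dividing by $a$ and using $4\log2<3$ yields \eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary \ref{cor:main}}
If $|\Cc|=1$, then $d(\xvh)\le\delta\le\kappa\delta$. So assume $nr\ge1$, and let $\eta=\sqrt{\kappa(1+\epsilon)nr/m}$, which is at least $1/m$. We must show that $d(\xvh)\le\kappa\delta+8\eta$. Since $d(\xvh)\le1$, we may assume $\eta<1$, which forces $m\ge2$. On the event of Theorem \ref{thm:main},
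\[
(1-5\eta)\,d(\xvh)\le(1-\eta)^5d(\xvh)\le\Big(\frac{1-\eta}{1+\eta}\Big)^2\Big(1-\frac1m\Big)d(\xvh)\le\kappa\delta+3\eta .
\]
Using $d(\xvh)\le1$ once more gives \eqref{eq:cor}.

If $4<n/m\le\beta_*$, then $n/m\le(1+2\gamma)^2\gamma^7$, so $\kappa\le\rho_2$. Since $4\sqrt2(1+2\alpha^2\gamma)>8$, it follows that
\[
8\sqrt\kappa\le8(1+2\alpha^2\gamma)\gamma^{7/2}\alpha^7\le\rho_1 .
\]
Finally, $1-2^{1-nr\epsilon}$ is greater than \eqref{eq:ZJMprob}.\hfill$\square$

\section{Conclusions}\label{sec:conc}
Once the rows of the sensing matrix are orthonormalized, the guarantee for compression-based maximum likelihood under speckle noise follows from two exponential moments of the log-likelihood ratio. With peak amplitude one, the resulting bound contains the 2021 statement of \cite{ZJM} at every sampling ratio at which that statement is true. It also supplies valid constants at all other ratios. We have not tried to optimize the power of $\alpha$.

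\appendix[Proof of Proposition \ref{prop:counter}]
Throughout, $n$ is even, $\Cc=\{\cv_1,\cv_2\}$ and $nr=1$.

\emph{(a)} Fix a rational $\beta$, and numbers $\alpha>1$ and $\rho\ge1$ such that $\theta\triangleq\sqrt{\alpha^6\rho/\beta}<1$. Let $n=\beta m\to\infty$. Put $h_2=(1-\alpha^{-2})/2$ and $h_1=h_2/(\alpha\sqrt\rho)$, and define three vectors in $[\alpha^{-1},1]^n$ by
\[
\xv_o^2=(1-h_2)\one,\qquad\cv_1^2=\xv_o^2+h_1\one,\qquad\cv_2^2=\xv_o^2+h_2\sg .
\]
By \eqref{eq:D},
\[
d(\cv_2)\ge h_2^2/4=\rho\alpha^2h_1^2/4\ge\rho\,d(\cv_1).
\]
For the class $\Qc=\{\xv_o,\cv_1,\cv_2\}$, the distortion is therefore $\delta=d(\cv_1)$, which is positive and does not depend on $n$. Lemma \ref{lem:speckle}, with \eqref{eq:flat} and \eqref{eq:balanced}, gives
\[
\bar L(\cv_1)\ge\frac{h_1^2m}2,\qquad
\E\bar L(\cv_2)\le\frac{\alpha^4h_2^2(m+2)}{2\beta}=\frac{\theta^2h_1^2(m+2)}2 .
\]
As $\bar L\ge0$, Markov's inequality shows that $\bar L(\cv_2)\le\theta h_1^2m/2$ with probability at least $1-\theta-o(1)$. Also $\Delta(D_{\cv_i})\le m$, so Lemma \ref{lem:speckle} with $s=\pm m^{-1/2}$ shows that $(L(\cv_i)-\bar L(\cv_i))/m\to0$ in probability. Hence $L(\cv_2)<L(\cv_1)$ with probability at least $1-\theta-o(1)$, and
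\begin{equation}\label{eq:lower}
\liminf_{m\to\infty}\Prob\big(d(\xvh)\ge\rho\delta\big)\ge1-\theta>0 .
\end{equation}

Now let $\beta>\beta_*$. For $\alpha$ close enough to $1$ we have $\rho_2<\alpha^{-6}\beta$, and we choose $\rho$ strictly between these two numbers. Take $\epsilon=\sqrt m$. The right side of \eqref{eq:ZJM} tends to $\rho_2\delta<\rho\delta$, and \eqref{eq:ZJMprob} tends to $1$. This contradicts \eqref{eq:lower}.

\emph{(b) and (c)} Let $\Qc=\Cc$, so that $\delta=0$. Choose $h\in(0,1/4]$ with $h^2m(m+2)/(n+2)\le1/16$, and let
\[
\cv_1^2=(1-h)\one,\qquad\cv_2^2=\cv_1^2+h\sg .
\]
Then $x_{\max}=1$ and $\alpha^4\le4$. The Kullback--Leibler divergence of the law of $(A,\yv)$ under $\cv_1$ from its law under $\cv_2$ equals $\frac12\E L(\cv_2)$, computed with $\xv_o=\cv_1$. By Lemma \ref{lem:speckle} and \eqref{eq:balanced}, it is at most $1/16$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, bounds the total variation distance between the two laws by $1/5$. The two error probabilities of any test between them thus add up to at least $4/5$. So, by \eqref{eq:D}, for one choice of $\xv_o\in\Cc$,
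\begin{equation}\label{eq:twopoint}
\Prob\big(d(\xvh)\ge h^2/4\big)\ge2/5 .
\end{equation}
Take $\epsilon=3$. In both (b) and (c), \eqref{eq:ZJMprob} tends to $3/4$ as $m\to\infty$. For large $m$, the statement therefore claims that $d(\xvh)\le2\rho_1/\sqrt m$ with probability greater than $3/5$.

In (b), $n=2m^2$ allows $h=1/4$, and $\rho_1$ stays bounded. The claim then contradicts \eqref{eq:twopoint} for large $m$. Any valid replacement for $\rho_1$ must be at least $\sqrt m/128=\sqrt{n/(2m)}/128$.

In (c), fix a large $m$ and multiply both codewords by a constant $C$. This changes neither $\rho_1$ nor the error probabilities, and it replaces $h^2/4$ in \eqref{eq:twopoint} by $C^2h^2/4$. The claim fails once $C$ is large.\hfill$\square$

\begin{thebibliography}{99}

\bibitem{ZJM}
W.~Zhou, S.~Jalali, and A.~Maleki.
\newblock Compressed sensing in the presence of speckle noise.
\newblock arXiv:2108.00329, 2021. Journal version: {\em IEEE Trans. Inform. Theory}, 2022.

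\bibitem{ZJMcorr}
W.~Zhou, S.~Jalali, and A.~Maleki.
\newblock Corrections to ``Compressed sensing in the presence of speckle noise''.
\newblock {\em IEEE Trans. Inform. Theory}, 2024.

\bibitem{multilook}
X.~Chen, S.~Jana, C.~A. Metzler, A.~Maleki, and S.~Jalali.
\newblock Multilook coherent imaging: Theoretical guarantees and algorithms.
\newblock arXiv:2505.23594, 2025.

\bibitem{bagged}
X.~Chen, Z.~Hou, C.~A. Metzler, A.~Maleki, and S.~Jalali.
\newblock Bagged deep image prior for recovering images in the presence of speckle noise.
\newblock In {\em Proc. Int. Conf. on Machine Learning}, 2024. arXiv:2402.15635.

\bibitem{minimax}
H.~Xing, S.~Jana, and A.~Maleki.
\newblock Minimax analysis of estimation problems in coherent imaging.
\newblock arXiv:2508.18503, 2025.

\bibitem{turbulence}
S.~Liu, H.~Yang, J.~Chen, and A.~Maleki.
\newblock Fundamental limits of coherent imaging in the presence of atmospheric turbulence.
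\newblock arXiv:2611.06784, 2026.

\bibitem{precond}
J.~Chen, H.~Yang, S.~Liu, S.~Jalali, and A.~Maleki.
\newblock Minimax optimal coherent imaging via preconditioned gradient descent.
\newblock arXiv:2612.14341, 2026.

\bibitem{BC}
A.~R. Barron and T.~M. Cover.
\newblock Minimum complexity density estimation.
\newblock {\em IEEE Trans. Inform. Theory}, 37(4):1034--1054, 1991.

\bibitem{Zhang}
T.~Zhang.
\newblock From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation.
\newblock {\em Ann. Statist.}, 34(5):2180--2210, 2006.

\bibitem{LM}
B.~Laurent and P.~Massart.
\newblock Adaptive estimation of a quadratic functional by model selection.
\newblock {\em Ann. Statist.}, 28(5):1302--1338, 2000.

\bibitem{DG}
S.~Dasgupta and A.~Gupta.
\newblock An elementary proof of a theorem of Johnson and Lindenstrauss.
\newblock {\em Random Structures \& Algorithms}, 22(1):60--65, 2003.

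\bibitem{Hoeffding}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock {\em J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\end{thebibliography}

\end{document}
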